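# How many subjects does it take to tune a penalized spline GEE? Smoothing parameter selection when only two moments are specified

Claude

*Autonomous unpublished manuscript*

**Abstract**

A marginal model assumes two moments and leaves within-subject dependence unspecified. We ask whether this is enough to choose the smoothing parameter of a penalized spline generalized estimating equation (GEE), and how many subjects are needed. We consider independent subjects, the identity link, and a fixed design and working covariance.

We first show that the bootstrap selector of Chen, Wang, Paik and Choi undersmooths. In balanced designs its risk is at least one sixteenth of that of the unpenalized fit, whatever the mean function. Reversing one sign in the linearized criterion gives a rule that matches the best fit in hindsight with leading constant one, under finite variances alone. Apart from approximation error, and a leverage term in unbalanced designs, the remainder is the largest variance of the fit in a single direction, multiplied by logarithms of two condition numbers.

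We then consider $n$ equally weighted subjects on a common grid and a penalty with $K$ polynomially growing positive eigenvalues. We find the smallest remainder that any estimator can have in an oracle inequality with a fixed, sufficiently large leading constant. In units of the same variance, it has order $K$ for one subject, $\log K$ for two, and $1$ for three or more.

**Key words:** Penalized spline; GEE; Sandwich variance; Oracle inequality; Multilevel functional data

## 1 Introduction

Multilevel functional studies often record many measurements on few independent units. A patient may be monitored over dozens of treatment cycles, with dependence within and between cycles that is hard to model. Chen et al. (2013) estimated the population mean curve from such data by a penalized spline GEE with a sandwich variance. Having no likelihood, they selected the smoothing parameter from a bootstrap estimate of mean squared error (MSE), and assessed this choice by simulation.

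The theory of smoothing parameter selection assumes considerably more than a marginal model does. Li (1986), Kneip (1994) and Bellec and Yang (2020) treated independent homoscedastic errors that are Gaussian or satisfy higher moment conditions. Baraud (2000) allowed polynomial tails but kept independence. Opsomer et al. (2001) explained why signal and unknown correlation are confounded in a single series.

For replicated curves, Rice and Silverman (1991) proposed leaving out whole subjects, and Hart and Wehrly (1993) studied the consistency of this method. The closest result for penalized spline GEE is that of Xu and Huang (2012). They showed that the leave-subject-out score approximates the loss at a nonrandom smoothing parameter as the number of subjects grows. They assumed bounded fourth moments and restricted the conditioning of the working correlation.

Replicates have also been used in inverse problems. Bauer (2010) estimated the noise level in Lepski's rule from two data sets. Harrach et al. (2020) proved convergence under finite variance as the number of replicates grows, and Jahn (2021) obtained nearly optimal rates in probability under bounded kurtosis. Jahn (2022) proved oracle inequalities in probability for finite-variance white noise of known level.

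In this work we bound the MSE of the selected fit in finite samples, assuming only independent subjects and finite variances. To our knowledge, neither oracle inequalities in this generality nor the separation between one, two and three subjects have been obtained before. Section 2 sets out the model and section 3 defines three selectors. Section 4 states their properties, and section 5 discusses limitations. The proofs are in the appendix.

### 1.1 Motivating example: the bootstrap estimate of shrinkage bias

Section 4 of the manuscript of Chen et al. estimates the squared shrinkage bias by the bootstrap mean of the squared difference between penalized and unpenalized fits. To see informally what this does, take a spline coefficient with mean zero and variance one, and suppose the penalty multiplies it by $s$.

The squared difference between the two fits has mean $(1-s)^2$. Resampling adds about $(1-s)^2$ more, and the variance term adds $s^2$. The criterion therefore targets $2(1-s)^2+s^2$, which is smallest at $s=2/3$. The true risk is $s^2$, which is smallest at $s=0$. With many knots, most coefficients are of this kind.

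## 2 Marginal models and reduced rank smoothing

### 2.1 The penalized spline GEE

Let $Y_i=f_i+\epsilon_i$, $i=1,\dots,n$, collect all measurements on subject $i$, where $f_i$ contains the values of $f$ at fixed design points. The $\epsilon_i$ are independent, with mean zero and arbitrary finite covariances $\Sigma_i$.

Let $B(x)$ be an $l$-dimensional spline basis with design matrices $B_i$. Let $V_i$ be fixed positive definite working covariances, and let $D$ be a positive semidefinite penalty matrix of rank $K\ge1$. For the truncated polynomial basis, $K$ is the number of knots. Put $G_i=B_i^TV_i^{-1}B_i$ and assume that $G=\sum_iG_i$ is invertible. The estimator is $\hat f_\lambda=B^T\hat\theta_\lambda$, where

$$\hat\theta_\lambda=S_\lambda\hat\theta_0,\qquad \hat\theta_0=G^{-1}\sum_iB_i^TV_i^{-1}Y_i,\qquad S_\lambda=(I+\lambda\mathcal D)^{-1},\qquad\mathcal D=G^{-1}D.$$

We allow $\lambda=\infty$ by continuity, and write $A_\lambda=I-S_\lambda$.

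Errors are measured in $L^2(\pi)$ for a probability measure $\pi$ with $Q=\int BB^Td\pi$ invertible. For coefficient vectors, write $\langle x,y\rangle=x^TQy$ and $\|x\|^2=\langle x,x\rangle$. Define

$$\ell(\lambda)=\|\hat f_\lambda-f\|_{L^2(\pi)},\qquad R(\lambda)=E\ell(\lambda)^2,\qquad R^*=\min_\lambda R(\lambda).$$

With residual scores $\hat u_i=G^{-1}B_i^TV_i^{-1}(Y_i-B_i\hat\theta_0)$, the integrated sandwich variance of $\hat f_\lambda$ is

$$s(\lambda)^2=\sum_i\|S_\lambda\hat u_i\|^2.$$

Let $g$ and $cg$ be the smallest and largest eigenvalues of $Q^{-1}G$. We also use the inner product $(x,y)=x^TGy/g$ and its norm $|x|$, which satisfies $\|x\|\le|x|\le\sqrt c\,\|x\|$. For this inner product the $S_\lambda$ are commuting self-adjoint contractions that decrease in $\lambda$.

Write $\theta=E\hat\theta_0$ and $\xi=\hat\theta_0-\theta$. Our bounds involve five further quantities.

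- The largest variance of a fit in one direction is $\nu=\sup_\lambda\sup_{\|e\|=1}E\langle e,S_\lambda\xi\rangle^2$.
- The ratio of the largest to the smallest positive eigenvalue of $\mathcal D$ is $\kappa$.
- The approximation bias is $a=\|f-B^T\theta\|_{L^2(\pi)}$.
- The largest subject leverage is $h=\max_i\lambda_{\max}(G^{-1}G_i)$.
- The weighted risk of the regression spline is $\rho=g^{-1}E\sum_i(f_i-B_i\hat\theta_0)^TV_i^{-1}(f_i-B_i\hat\theta_0)$.

### 2.2 Balanced multilevel designs

We call the design *balanced* if $G_i$ and, for every $f$, $B_i^TV_i^{-1}f_i$ do not depend on $i$. Set $H=0$ for a balanced design and $H=h\rho$ otherwise.

For example, suppose subject $i$ has $n_i$ cycles, all observed on one grid, and $V_i=n_i(I_{n_i}\otimes V_0)$, so that subjects have equal weight. This design is balanced even when the $n_i$ differ. If also $V_0=I$ and $\pi$ is uniform on the grid, we speak of the *common grid model*. There $c=1$ and $\ell(\lambda)^2=a^2+\|\hat\theta_\lambda-\theta\|^2$, so $a^2\le R^*$.

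## 3 Selection of the smoothing parameter

Each rule below takes the smallest minimizer over $[0,\infty]$ of a continuous criterion.

**The bootstrap rule.** The selector $\lambda_B$ of Chen et al. minimizes

$$E^*\|\hat\theta^*_\lambda-\hat\theta^*_0\|^2+s(\lambda)^2.\tag{1}$$

Here $E^*$ is the exact expectation under resampling of subjects, each of which keeps its $V_i$. Resamples with a singular design contribute zero. In a balanced design, (1) equals $\|A_\lambda\hat\theta_0\|^2+s(\lambda)^2+\sum_i\|A_\lambda\hat u_i\|^2$.

**The sandwich rule.** Reversing the last sign, we let $\lambda_S$ minimize

$$\mathcal C(\lambda)=\|A_\lambda\hat\theta_0\|^2+\gamma\Big\{s(\lambda)^2-\sum_i\|A_\lambda\hat u_i\|^2\Big\},\tag{2}$$

where $\gamma=n/(n-1)$ for balanced designs and $\gamma=1$ otherwise. This is a sandwich version of the criterion of Mallows (1973). The same correction of a squared bias estimate appears in Claeskens and Hjort (2003).

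**The comparison rule.** Put $\sigma(\lambda)^2=\sum_i|S_\lambda\hat u_i|^2$, and let $\lambda_L$ minimize

$$\hat\beta(\lambda)+50\sigma(\lambda),\qquad\hat\beta(\lambda)=\sup_{\mu\le\lambda}\big\{|\hat\theta_\mu-\hat\theta_\lambda|-50\sigma(\mu)\big\}_+.\tag{3}$$

This is the method of Lepski (1990), in the form of Goldenshluger and Lepski (2011), with the sandwich standard error as its threshold.

## 4 Finite sample properties

Throughout, $C$ denotes an absolute constant that may change between occurrences.

**Theorem 1.** *There is an absolute constant $c_0>0$ with the following property. If the design is balanced, or if $ch\log(2l)\le c_0$, then $\|\hat\theta_{\lambda_B}-\hat\theta_0\|\le\frac34s(0)$ for every data set. Consequently, for every $f$,*

$$\{E\ell(\lambda_B)^2\}^{1/2}\ge\tfrac14R(0)^{1/2}-H^{1/2}.$$

**Theorem 2.** *For every $n\ge2$,*

$$E\Big\{\ell(\lambda_S)-\min_\lambda\ell(\lambda)\Big\}^2\le C\Gamma,\qquad\Gamma=\nu(1+\log\kappa)(1+\log c)^2+a^2+H.$$

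*In particular, $E\ell(\lambda_S)^2\le(1+\delta)R^*+C\Gamma/\delta$ for all $0<\delta\le1$.*

**Remark 1.** The benchmark is the best fit for the data actually observed. With only two moments, the loss need not be close to the risk, and the sandwich need not be close to the true variance. The proof needs neither property. The sandwich cancels the terms of the loss that are quadratic in a single subject's error, and the remaining terms involve each subject's error at most linearly. This cancellation is exact in balanced designs.

A third subject allows the logarithm of $\kappa$ to be removed, at the cost of a larger leading constant.

**Theorem 3.** *For every $n\ge3$,*

$$E\ell(\lambda_L)^2\le C\{c(R^*+\nu+a^2)+H\}.$$

*In the common grid model, $E\ell(\lambda_L)^2\le C(R^*+\nu)$ for every basis and penalty.*

To show that three subjects are necessary, fix a common grid design and a constant $C_0$, and define

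$$\Delta_n=\inf_{\tilde f}\ \sup\big\{E\|\tilde f-f\|^2_{L^2(\pi)}-C_0R^*\big\}.$$

The infimum is over all estimators. The supremum is over all $f$ and all error distributions with $\nu\le1$.

**Theorem 4.** *In the common grid model, let $K\ge2$. Suppose that, for some $q\ge1$ and $C_1$, the positive eigenvalues $d_1\le\dots\le d_K$ of $\mathcal D$ satisfy*

$$C_1^{-1}k^{2q}\le d_k/d_1\le C_1k^{2q}.\tag{4}$$

*If $C_0$ exceeds an absolute constant, then*

$$\Delta_1\asymp K,\qquad\Delta_2\asymp\log K,\qquad\Delta_n\asymp1\quad(n\ge3),$$

*with constants depending only on $C_0$, $C_1$ and $q$. The upper bounds are attained by $\lambda=0$, $\lambda_S$ and $\lambda_L$, respectively.*

**Remark 2.** Condition (4) is the usual eigenvalue growth for a penalty of order $q$; see Claeskens et al. (2009). None of the three rules uses $\nu$. The lower bounds need only independent and identically distributed random spline effects at the subject level. They also show that the factor $1+\log\kappa$ in Theorem 2 cannot be improved when $n=2$.

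**Remark 3.** Replacing the sandwich in (2) by the true covariance raises the remainder to order $K$, for every $n$. In the common grid model, appendix A.4 gives an example with $R^*=0$ and $\nu=1$ in which this version has risk at least $K/16$.

We now specialize to sparse designs with $n\to\infty$ and $K\ge2$, under the following conditions.

- **A1.** Cluster sizes are bounded, and the eigenvalues of $V_i$ and $\Sigma_i$ are bounded away from zero and infinity.
- **A2.** The eigenvalues of $(nQ)^{-1}\sum_iB_i^TB_i$ are bounded away from zero and infinity. Moreover $B(x)^TQ^{-1}B(x)=O(K)$ uniformly over design points, $l\asymp K$, and $\log\kappa=O(\log K)$.
- **A3.** $K\log K/n\to0$ and $\alpha=\inf_\vartheta\sup_x|f(x)-B(x)^T\vartheta|\to0$.

**Corollary 1.** *Under A1–A3, $\liminf\,(n/K)E\ell(\lambda_B)^2>0$, whereas*

$$E\Big\{\ell(\lambda_S)-\min_\lambda\ell(\lambda)\Big\}^2=O\Big(\frac{\log K}n+\frac{K^2}{n^2}+\alpha^2\Big).$$

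**Remark 4.** Under these conditions, the bootstrap rule misses the rate $n^{-2q/(2q+1)}$ whenever $K$ grows faster than $n^{1/(2q+1)}$. This is the large knots scenario for which it was designed. If $K\asymp n^{1/2}$ and $\alpha=O(n^{-1/2})$, its risk is at least of order $n^{-1/2}$. In the same setting the sandwich rule has risk at most $\{1+o(1)\}R^*$, provided that $nR^*/\log n\to\infty$.

## 5 Discussion

The two moments of a marginal model suffice to tune a penalized spline GEE, up to the remainders above. In the common grid model, the reason for the number three is simple. Two subjects can share a spurious feature of size $t$ with probability of order $\nu/t^2$, so each scale of $t$ contributes $\nu$ to the risk. Three subjects share it with probability at most of order $\nu^2/t^4$, and these contributions are summable.

Criterion (2) is the natural replacement for (1), since it needs no resampling and no tuning constant. The constant 50 in (3) was chosen for the proof and is not a practical recommendation. We do not know whether three subjects permit both a leading constant near one and a remainder free of $K$. Our results do not cover nonlinear links, several smoothing parameters, or working covariances estimated from the same data.

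## Appendix: Proofs

Put $u_i=G^{-1}B_i^TV_i^{-1}\epsilon_i$, so that $\xi=\sum_iu_i$. Let $b_\lambda=-A_\lambda\theta$ and $P_i=G^{-1}G_i$. Then $\sum_i\hat u_i=0$, and

$$r_i:=\hat u_i-u_i=G^{-1}B_i^TV_i^{-1}(f_i-B_i\hat\theta_0)=\mu_i-P_i\xi$$

with $\mu_i$ nonrandom. Since $V_i^{-1/2}B_iG^{-1}B_i^TV_i^{-1/2}\preceq hI$,

$$E\sum_i|r_i|^2\le h\rho.\tag{5}$$

Also $E\sum_i|u_i|^2=E|\xi|^2\le\rho$. In a balanced design $r_i=-\xi/n$, so the $\hat u_i$ are the centered $u_i$.

### A.1 Proof of Theorem 1

Let $I_1,\dots,I_n$ be the resampled indices. Put $G^*=\sum_kG_{I_k}$, $\mathcal E=G^{-1}G^*-I$ and $\zeta=\sum_k\hat u_{I_k}$. When $G^*$ is invertible, the estimating equations give

$$\hat\theta_0^*=\hat\theta_0+(I+\mathcal E)^{-1}\zeta,\qquad(I+S_\lambda\mathcal E)(\hat\theta_0^*-\hat\theta_\lambda^*)=A_\lambda\hat\theta_0^*.\tag{6}$$

Fix a small absolute constant $\eta\le1/2$. Let $\mathcal G$ be the event that the operator norm $|\mathcal E|$ is at most $\eta/\sqrt c$. In a balanced design $\mathcal E=0$, so $\mathcal G$ always holds.

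For other designs we use the matrix Chernoff inequality (Tropp 2012, Theorem 1.1). It states that if independent positive semidefinite $l\times l$ matrices are bounded by $hI$ and their sum has mean $I$, then the sum is farther than $t\le1$ from $I$ with probability at most $2l\exp\{-t^2/(3h)\}$. Applied to $G^{-1/2}G_{I_k}G^{-1/2}$, it gives $P^*(\mathcal G^c)\le\eta^2/9$ once $c_0$ is small enough.

Let $X=A_\lambda(\hat\theta_0+\zeta)$. On $\mathcal G$, (6) yields

$$(1+\eta)\|\hat\theta_0^*-\hat\theta_\lambda^*\|\ge\|X\|-2\eta\|\zeta\|.$$

Since $\zeta$ is a sum of independent centered draws, $E^*\|\zeta\|^2=s(0)^2$ and

$$m^2:=E^*\|X\|^2=\|A_\lambda\hat\theta_0\|^2+\sum_i\|A_\lambda\hat u_i\|^2,\qquad E^*\|A_\lambda\zeta\|^4\le4\Big(\sum_i\|A_\lambda\hat u_i\|^2\Big)^2.$$

Hence $E^*\|X\|^4\le9m^4$, and the Cauchy–Schwarz inequality gives $E^*\|X\|^21_{\mathcal G}\ge(1-\eta)m^2$. Writing $\beta^2$ for the first term of (1), we obtain

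$$(1+\eta)\beta\ge(1-\eta)^{1/2}m-2\eta s(0).$$

At $\lambda=\lambda_B$, comparison with $\lambda=0$ gives $\beta^2+s(\lambda)^2\le s(0)^2$. It follows that $m^2+s(\lambda)^2\le(1+C\eta)s(0)^2$. But $\|A_\lambda\hat u_i\|^2+\|S_\lambda\hat u_i\|^2\ge\|\hat u_i\|^2/2$, so

$$\|A_{\lambda_B}\hat\theta_0\|^2\le(\tfrac12+C\eta)s(0)^2\le\tfrac9{16}s(0)^2$$

for small $\eta$.

Finally, $\{Es(0)^2\}^{1/2}\le R(0)^{1/2}+H^{1/2}$. This follows from (5), or from centering in the balanced case. The risk bound now follows from $\ell(0)\le\ell(\lambda_B)+\frac34s(0)$ and Minkowski's inequality. ∎

### A.2 Proof of Theorem 2

Write $N=1+\log\kappa$.

**Lemma 1.** *The set $[0,\infty]$ is covered by at most $CN$ intervals, each parametrized by $w\in[0,1/2]$, on which*

$$S_\lambda=\sum_{k\ge0}w^kT_k,\qquad|T_k|\le1,\qquad w^k|T_kx|\le3\cdot2^{-k}|S_\lambda x|\quad\text{for all }x.$$

*The matrices $T_k$ depend only on the interval.*

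*Proof.* Let $d_1$ and $d_K$ be the extreme positive eigenvalues of $\mathcal D$. Let $\mathcal D^+$ invert $\mathcal D$ on its range and vanish on its kernel. We use three kinds of interval.

- For $\lambda=w/d_K$, take $T_k=(-\mathcal D/d_K)^k$.
- For $\lambda=\lambda_0(1+w)$, take $T_k=(-A_{\lambda_0})^kS_{\lambda_0}$.
- For $\lambda=1/(wd_1)$, take $T_0=S_\infty$ and $T_k=-(-d_1\mathcal D^+)^k$ for $k\ge1$.

On each eigenspace of $\mathcal D$ the expansion is a geometric series with ratio at most $1/2$ in absolute value, which gives the inequalities. At most $CN$ intervals of the second kind cover $[1/(2d_K),2/d_1]$. ∎

**Lemma 2.** *Let $y$ be a random vector with $E\langle e,S_\lambda y\rangle^2\le\nu\|e\|^2$ for all $e$ and $\lambda$. For nonrandom $x$, and with $0/0=0$, put*

$$W(x,y)=\sup_\lambda\max_{\mu\in\{0,\lambda\}}\frac{|\langle S_\lambda x,S_\mu y\rangle|}{\|S_\lambda x\|}.$$

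*Then $EW(x,y)^2\le C\nu N(1+\log c)^2$.*

*Proof.* Fix an interval $\mathcal I$ of Lemma 1. Let $r=1+\lceil\log_2c\rceil$, so that $\sqrt c\sum_{k\ge r}2^{-k}\le1$. Define the random seminorm

$$\Phi(e)=\sup_{\mu\in\mathcal I\cup\{0\}}|\langle e,S_\mu y\rangle|.$$

We first show that $E\Phi(e)^2\le Cr\nu$ when $\|e\|=1$. Since $E\langle e,T_ky\rangle^2\le c\nu$, the supremum over $w$ of $|\sum_{k\ge r}w^k\langle e,T_ky\rangle|$ has second moment at most $\nu$. The polynomial $p(w)=\sum_{k<r}w^k\langle e,T_ky\rangle$ therefore satisfies $Ep(w)^2\le4\nu$ at each $w$.

The orthonormal polynomials of the arcsine law $\omega$ on $[0,1/2]$ are rescaled Chebyshev polynomials, bounded by $\sqrt2$. Thus $\sup p^2\le2r\int p^2d\omega$. Taking expectations proves the bound on $\Phi(e)$.

Next, Lemma 1 gives $\|w^kT_kx\|\le3\sqrt c\,2^{-k}\|S_\lambda x\|$. Hence $\sum_{k<r}w^kT_kx$ has norm at most $4\|S_\lambda x\|$. It lies in a fixed space of dimension at most $r$, for which we choose a $\|\cdot\|$-orthonormal basis $(e_j)$. With $t_k=T_kx/\|T_kx\|$, or $t_k=0$ if $T_kx=0$,

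$$\sup_{\lambda\in\mathcal I}\frac{\Phi(S_\lambda x)}{\|S_\lambda x\|}\le4\Big\{\sum_j\Phi(e_j)^2\Big\}^{1/2}+3\sqrt c\sum_{k\ge r}2^{-k}\Phi(t_k).$$

The right side has second moment at most $Cr^2\nu$. Summing over the intervals completes the proof. ∎

We now prove the theorem. Write $S=S_\lambda$ and $b=b_\lambda$, and define the following functions of $\lambda$:

$$L=\|\hat\theta_\lambda-\theta\|^2,\qquad v=\sum_i\|Su_i\|^2,\qquad M=\|b\|^2+v,$$

$$U_0=\sum_{i\ne j}\langle Su_i,u_j\rangle,\qquad U_1=\sum_{i\ne j}\langle Su_i,Su_j\rangle,\qquad Z=\gamma\sum_i\langle S\hat u_i,\hat u_i\rangle-\sum_i\langle Su_i,u_i\rangle.$$

Expanding $L=\|\xi-A_\lambda\hat\theta_0\|^2$ and $L=\|b+S\xi\|^2$ gives

$$L-\mathcal C-z_0=2\langle b,\xi\rangle+2U_0-2Z,\qquad L-M=2\langle b,S\xi\rangle+U_1,\tag{7}$$

where $z_0=\gamma s(0)^2-\|\xi\|^2$ does not depend on $\lambda$. We bound the terms uniformly in $\lambda$.

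*Linear terms.* For finite $\lambda$ we have $b=-\lambda S\mathcal D\theta$. So $|\langle b,\xi\rangle|$ and $|\langle b,S\xi\rangle|$ are at most $W(\mathcal D\theta,\xi)\|b\|$. This extends to $\lambda=\infty$ by continuity.

*Bilinear terms.* We use the standard decoupling argument (de la Peña and Giné 1999). Place each subject independently in a set $\mathcal A$ with probability $1/2$. Let $x=\sum_{i\in\mathcal A}u_i$ and $y=\xi-x$. Then

$$U_0=4E_{\mathcal A}\langle Sx,y\rangle,\qquad U_1=4E_{\mathcal A}\langle Sx,Sy\rangle,\qquad E_{\mathcal A}\|Sx\|^2=(2v+U_1)/4.$$

Given $\mathcal A$, the vectors $x$ and $y$ are independent, and $y$ satisfies the hypothesis of Lemma 2. Thus $W_1^2=E_{\mathcal A}W(x,y)^2$ has mean at most $C\nu N(1+\log c)^2$.

By the Cauchy–Schwarz inequality, $|U_0|$ and $|U_1|$ are at most $2W_1(2v+U_1)^{1/2}$. Solving first for $|U_1|$ gives

$$|U_0|+|U_1|\le C(W_1\sqrt v+W_1^2).$$

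*Residual term.* In a balanced design $Z=-U_0/(n-1)$, which is already bounded. Otherwise put $r_i'=r_i+P_iu_i=E(r_i\mid u_j,\,j\ne i)$. Then

$$|Z|\le\Big(v\sum_i|r_i|^2\Big)^{1/2}+\sum_i|r_i|^2+h\sum_i|u_i|^2+\Big|\sum_i\langle Sr_i',u_i\rangle\Big|.$$

Both $\sum_i|r_i|^2$ and $h\sum_i|u_i|^2$ have mean at most $h\rho$. For the last term, take a fixed matrix $T$ with $|T|\le1$ and write

$$\sum_i\langle Tr_i',u_i\rangle=\sum_i\langle T\mu_i,u_i\rangle-\sum_{i\ne j}\langle TP_iu_j,u_i\rangle.$$

The summands on the right are uncorrelated, except for the pairs indexed by $(i,j)$ and $(j,i)$. The second moment is therefore at most

$$2\sum_iE\langle Tr_i',u_i\rangle^2\le2\nu\sum_iE|r_i'|^2\le2\nu h\rho.$$

Applying this to each $T_k$ of Lemma 1 gives

$$E\sup_\lambda\Big|\sum_i\langle S_\lambda r_i',u_i\rangle\Big|\le C(N\nu h\rho)^{1/2}\le C(N\nu+h\rho).$$

*Conclusion.* These bounds provide one random variable $W\ge0$, with $EW^2\le C\Gamma$, such that both expressions in (7) are at most $W\sqrt M+W^2$ in absolute value for all $\lambda$. The bound on the second gives $\sqrt M\le\sqrt L+2W$. The bound on the first then gives

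$$|L-\mathcal C-z_0|\le W\sqrt L+3W^2.$$

Let $x_1=L(\lambda_S)^{1/2}$ and $x_0=\min_\lambda L^{1/2}$. Since $\lambda_S$ minimizes $\mathcal C$,

$$x_1^2-x_0^2\le W(x_1+x_0)+6W^2,$$

and hence $x_1-x_0\le3W$. As $|\ell-\sqrt L|\le a$, we obtain $\ell(\lambda_S)-\min_\lambda\ell(\lambda)\le3W+2a$. This proves the first statement. The second follows from $(x+y)^2\le(1+\delta)x^2+(1+1/\delta)y^2$. ∎

### A.3 Proof of Theorem 3

The first lemma says that three independent noise vectors rarely agree after smoothing. Using agreement between independent groups is the idea behind the median of means (Nemirovsky and Yudin 1983). Here the groups appear only in the proof.

**Lemma 3.** *Let $x,y,z$ be independent, with $E(e,y)^2$ and $E(e,z)^2$ at most $\tau|e|^2$ for all $e$. With $\sup\emptyset=0$, put*

$$\Psi(x,y,z)=\sup\Big\{|S_\lambda x|:\ \max\big(|S_\lambda(x-y)|,\,|S_\lambda(x-z)|\big)\le\tfrac14|S_\lambda x|\Big\}.$$

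*Then $E\Psi^2\le87\tau$.*

*Proof.* We may take $\tau>0$. Condition on $x$. For $0<t\le|x|$, let $\lambda_t$ be the largest $\lambda\in[0,\infty]$ with $|S_\lambda x|\ge t$. Put $e_t=S_{\lambda_t}^2x/|S_{\lambda_t}x|$, so that $|e_t|\le1$.

Suppose some $\lambda$ satisfies the constraint defining $\Psi$ and has $t\le|S_\lambda x|\le2t$. Then $\lambda\le\lambda_t$, and monotonicity gives $|S_{\lambda_t}(x-y)|\le t/2$. Hence $(e_t,y)\ge t/2$, and likewise $(e_t,z)\ge t/2$.

By independence and Chebyshev's inequality, this has probability at most $16\tau^2/t^4$. Taking $t=2^j\sqrt\tau$ for $j\ge0$ gives $E\Psi^2\le\tau+64\tau\sum_{j\ge0}4^{-j}$. ∎

**Lemma 4.** *For $n\ge3$, the variable $W=\sup_\lambda\{|S_\lambda\xi|-50\sigma(\lambda)\}_+$ satisfies $EW^2\le C(c\nu+H)$.*

*Proof.* Divide the subjects into three random groups, independently of the data. Write $E'$ for expectation over this division.

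In an unbalanced design, assign subjects to groups independently and uniformly. Let $x_k$ be three times the sum of the $u_i$ in group $k$, and put $t(\lambda)^2=\sum_i|S_\lambda u_i|^2$. Then $E'|S_\lambda(x_k-\xi)|^2=2t(\lambda)^2$.

In a balanced design, take a uniformly random partition whose sizes $m_k$ differ by at most one, so that $n/m_k\le5$. Let $x_k$ be $n/m_k$ times the group sum, and put $t=\sigma$. The variance formula for sampling without replacement gives

$$E'|S_\lambda(x_k-\xi)|^2=\frac{n(n-m_k)}{m_k(n-1)}t(\lambda)^2\le5t(\lambda)^2.$$

We have $E(e,\xi)^2\le c\nu|e|^2$. In both cases, therefore, Lemma 3 applies to $x_1,x_2,x_3$ given the division, with $\tau=25c\nu$.

Now fix the data and any $\lambda$ with $|S_\lambda\xi|>50t(\lambda)$. With probability at least $1-3\cdot5\cdot81/2500>1/2$ over the division,

$$|S_\lambda(x_k-\xi)|\le|S_\lambda\xi|/9\qquad(k=1,2,3).$$

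On this event $\lambda$ satisfies the constraint defining $\Psi(x_1,x_2,x_3)$, and $\Psi\ge\frac89|S_\lambda\xi|$. Thus $|S_\lambda\xi|^2\le3E'\Psi^2$, and the right side does not depend on $\lambda$. It follows that

$$E\sup_\lambda\{|S_\lambda\xi|-50t(\lambda)\}_+^2\le Cc\nu.$$

This settles the balanced case. Otherwise use $t(\lambda)\le\sigma(\lambda)+(\sum_i|r_i|^2)^{1/2}$ and (5). ∎

The rest is the usual comparison argument. For $\mu\le\lambda$ we have $|(S_\mu-S_\lambda)\theta|\le|b_\lambda|$ and $|(S_\mu-S_\lambda)\xi|\le|S_\mu\xi|$. Hence $\hat\beta(\lambda)\le|b_\lambda|+W$.

The distance $|\hat\theta_{\lambda_L}-\hat\theta_\lambda|$ is at most $\hat\beta(\lambda_L)+50\sigma(\lambda)$ if $\lambda_L\ge\lambda$, and at most $\hat\beta(\lambda)+50\sigma(\lambda_L)$ otherwise. By (3), both are at most $2\{\hat\beta(\lambda)+50\sigma(\lambda)\}$. Adding $|\hat\theta_\lambda-\theta|\le|b_\lambda|+50\sigma(\lambda)+W$ gives

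$$|\hat\theta_{\lambda_L}-\theta|\le3\{|b_\lambda|+50\sigma(\lambda)+W\}.$$

Take $\lambda$ to minimize $R$. By (5), or by centering, $E\sigma(\lambda)^2\le2E|S_\lambda\xi|^2+2H$. Also $|b_\lambda|^2+E|S_\lambda\xi|^2\le2c(R^*+a^2)$. The theorem follows from Lemma 4 and $\ell(\lambda_L)\le|\hat\theta_{\lambda_L}-\theta|+a$. ∎

### A.4 Proof of Theorem 4 and Remark 3

The upper bounds for $n\ge2$ follow from Theorems 2 and 3, since $c=1$, $H=0$, $a^2\le R^*$ and $\kappa\le C_1K^{2q}$. For $n=1$, every fit incurs $a^2$ and the variance in the unpenalized directions, so $R(0)\le R^*+K\nu$.

For the lower bounds, let $e_1,\dots,e_K$ be orthonormal eigenvectors for $d_1,\dots,d_K$. Take $f=B^T\theta$ and $Y_i=B_i(\theta+\zeta_i)$, where the $\zeta_i$ are independent, identically distributed, centered and in the span of the $e_k$. Then $\xi=n^{-1}\sum_i\zeta_i$. Whenever $\theta=0$, the choice $\lambda=\infty$ gives $R^*=0$.

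By projection we may assume that the estimator is a spline, with coefficient vector $\phi$. Let $\delta\ge0$ be its worst-case value of $E\|\phi-\theta\|^2-C_0R^*$.

*Any $n$.* Let $\zeta_i=\sqrt n\,z_ie_1$ with $z_i$ standard normal, so that $\nu=1$. Compare $\theta=0$ with $\theta=te_1$, where $t^2=8(C_0+1)$. In the second model $R^*\le1$.

In the first model, $P(\|\phi\|>t/2)\le4\delta/t^2$. The likelihood ratio has second moment $e^{t^2}$, so in the second model this probability is at most $2e^{t^2/2}\sqrt\delta/t$. If that bound is at most $1/2$, the risk in the second model is at least $C_0+1$. Thus

$$\delta\ge\min(1,\,t^2e^{-t^2}/16).\tag{8}$$

*One subject.* Let $\omega=\sum_k\pm e_k$ have independent uniform signs. The model with $\theta=0$ and $\zeta_1=\omega$ has $R^*=0$. So does each noise-free model in which $\theta$ is a value of $\omega$. Averaging the inequality $\|\phi(\omega)\|^2+\|\phi(\omega)-\omega\|^2\ge K/2$ gives $\delta\ge K/4$.

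*Two subjects.* Let $m\ge2$ be an integer to be chosen, and put $J=\lfloor\log_m(K/2)\rfloor$. For $1\le j\le J$, define

$$\mathcal X_j=\{\pm m^{j/2}e_k:\ m^j<k\le2m^j\}.$$

These sets span mutually orthogonal subspaces.

In the null model, $\theta=0$ and $\zeta_i=\sum_j\zeta_i^{(j)}$, where the $\zeta_i^{(j)}$ are independent and uniform on $\mathcal X_j$. Each has identity covariance on the span of $\mathcal X_j$, so $\nu\le1$.

For $x\in\mathcal X_j$, the alternative $(j,x)$ has $\theta=x$ and omits the terms $\zeta_i^{(j)}$. The data then have the null distribution conditioned on $\zeta_1^{(j)}=\zeta_2^{(j)}=x$, an event of null probability $(2m^j)^{-2}$.

Under this alternative, choose $\lambda=d_1^{-1}m^{-q(2j+1)}$. By (4) and $q\ge1$,

$$R^*\le m^j(\lambda d_{2m^j})^2+\sum_{i<j}m^i+\sum_{j<i\le J}m^i(\lambda d_{m^i})^{-2}\le C_2m^{j-1},$$

where $C_2$ depends only on $C_1$ and $q$. Fix $m\ge8C_0C_2$.

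Let $\phi_j$ be the projection of $\phi$ on the span of $\mathcal X_j$. If $m^j\ge8\delta$, then

$$E_{j,x}\|\phi_j-x\|^2\le m^j/8+\delta\le m^j/4.$$

Since $\|x\|^2=m^j$, this forces $E_{j,x}\|\phi_j\|^2\ge m^j/4$. Summing over the $2m^j$ disjoint conditioning events gives $E_0\|\phi_j\|^2\ge1/8$.

At most $8\delta$ indices $j$ have $m^j<8\delta$. Therefore

$$\delta\ge E_0\|\phi\|^2\ge(J-8\delta)/8,$$

that is, $\delta\ge J/16$. Together with (8), which covers bounded $K$, this proves the theorem. ∎

*Remark 3.* Take $\theta=0$ and $\zeta_i=2n\chi_i\omega_i$. Here the $\omega_i$ are copies of $\omega$, the $\chi_i$ are Bernoulli with mean $1/(4n)$, and all are independent. Then $\xi$ has identity covariance on the span of the $e_k$.

With the true covariance, (2) becomes $\|A_\lambda\hat\theta_0\|^2+2\sum_k(1+\lambda d_k)^{-1}$ up to a constant. Comparison with $\lambda=0$ shows that its minimizer has $\|A_\lambda\hat\theta_0\|^2\le2K$.

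With probability at least $3/16$, exactly one $\chi_i$ equals one, and then $\|\hat\theta_0\|^2=4K$. The risk is thus at least $\frac3{16}(2-\sqrt2)^2K\ge K/16$. ∎

### A.5 Proof of Corollary 1

Conditions A1 and A2 give $g\asymp n$, $c=O(1)$ and $h\le\max_i\operatorname{tr}(G^{-1}G_i)=O(K/n)$. They also show that $\operatorname{cov}(\xi)$ lies between two positive constant multiples of $G^{-1}$. Hence $R(0)\ge E\|\xi\|^2\asymp K/n$. Since $S_\lambda G^{-1}S_\lambda^T\preceq G^{-1}$, we also have $\nu=O(1/n)$.

The vector $\theta$ is the weighted least squares projection of the $f_i$. Comparing it with a best uniform approximation gives $a=O(\alpha)$ and $\rho=O(K/n+\alpha^2)$. Thus $H=O(K^2/n^2+K\alpha^2/n)$. By A3, $H=o(K/n)$ and $ch\log(2l)\to0$. Theorems 1 and 2 now give the two statements. ∎
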